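# Grammatical Inference at the Detection Threshold of Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A rational stochastic language $p$ can be inferred from a sample by a Principal Component Analysis (PCA) of its empirical residuals. The difficulty of this task is governed by the smallest nonzero singular value $\sigma$ of the Hankel matrix of $p$. About $\sigma^{-2}$ strings reveal the rank, whereas the standard guarantee for $\ell_1$ error $\epsilon$ requires about $\sigma^{-4}\epsilon^{-2}$ strings. We show that $\sigma^{-2}+\epsilon^{-2}$ strings suffice, up to logarithms and factors polynomial in the rank, the alphabet size and the length of the strings. The algorithm runs in polynomial time, finds the rank and returns an automaton of minimal size. It tolerates a misspecification of order $\sigma$, and its error bound does not involve $\sigma$. We also prove that both exponents of $\sigma$ are optimal for efficient algorithms, unless parities can be learned efficiently in the presence of noise.

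## 1. Introduction

Let $\Sigma$ be a finite alphabet. Probability distributions on $\Sigma^*$ are called *stochastic languages*, and those computed by a *multiplicity automaton* (MA) are called *rational*. The Hankel matrix $H=(p(uv))_{u,v}$ of such a language has finite rank $d$, and its rows are the residuals $\dot up:v\mapsto p(uv)$. We write $\sigma$ for its $d$-th singular value.

Bailly, Denis and Ralaivola (2009) estimate the space of residuals by PCA from $N$ independent strings. They show that the projected residuals converge in $\ell_2$ at rate $O(N^{-1/2})$, and deduce the same rate for their linear relations, with constants that depend on the target. For Hidden Markov Models (HMMs), Hsu et al. (2012, Theorem 6) obtain $\ell_1$ error $\epsilon$ on strings of length $t$ from a sample of size at most

$$O\left(\frac{t^2}{\epsilon^2}\left(\frac{d}{\sigma_d(O)^2\sigma_d(P_{2,1})^4}+\frac{d|\Sigma|}{\sigma_d(O)^2\sigma_d(P_{2,1})^2}\right)\right)$$

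at constant confidence. Here $O$ is the emission matrix and $P_{2,1}$ is a Hankel block. Bounds for general linear models (Balle, 2013; Fanizza et al., 2023) also multiply $\epsilon^{-2}$ by negative powers of singular values. Efficient algorithms avoid singular values for strings of length two (Jain & Orlitsky, 2020), or when conditional queries are allowed (Liu & Moitra, 2024). For ordinary samples, noisy parities are an obstacle (Kearns et al., 1994; Mossel & Roch, 2006).

On the other hand, the empirical Hankel matrix concentrates at rate $N^{-1/2}$ whatever its size (Denis et al., 2016), so PCA detects all $d$ components once $N$ is of order $\sigma^{-2}$. We show that the whole distribution can be learned from that point on.

Section 2 summarizes the results and Section 3 fixes the notation. The algorithm is presented in Section 4 and analysed in Section 5. Section 6 contains the lower bounds.

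## 2. Overview of Results

Let $T$ be a length beyond which $p$ has negligible mass. Once $N$ exceeds $\mathrm{poly}(d,|\Sigma|,T)\,\sigma^{-2}$, up to logarithms, our algorithm returns with high probability a $d$-state MA whose series $r$ satisfies

$$\sum_{w\in\Sigma^*}|r(w)-p(w)|=O\left(dT\sqrt{|\Sigma|/N}\right).$$

If the sample comes from a distribution at $\ell_1$ distance $\eta\le\sigma/\mathrm{poly}(d,|\Sigma|,T)$ from $p$, the bound grows by only $O(dT\eta)$ (Theorem 1). Under the noisy parity assumption, no efficient algorithm can replace $\sigma^{-2}$ by $\sigma^{-2+\gamma}$, or the tolerance $\sigma$ by $\sigma^{1-\gamma}$, for any $\gamma>0$ (Theorem 2).

A spectral method correlates functions of the prefix with functions of the suffix. We call these functions *tests*. Singular vectors are good tests in $\ell_2$, but their analysis in $\ell_1$ loses a factor $1/\sigma$ on each side. Tests suited to $\ell_1$ depend on the unknown automaton, and we construct them by induction on the length. Good tests for length $t$ give an automaton with small *relative* error in every direction up to length $t+1$. This automaton yields tests for length $t+1$ of the same quality, so errors do not accumulate.

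Using a previous estimate to choose better tests is the idea of *efficiency sharpening* (Jaeger et al., 2005). Tests are viewed as instrumental variables by Hefny et al. (2015). Our reweighting is a noisy version of the iteration of Cohen and Peng (2015) for the weights of Lewis (1978). The contribution of this paper is the induction, the resulting sample bound and its optimality in $\sigma$.

## 3. Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For $W$ positive semi-definite, $\|Y\|_W=\|W^{1/2}Y\|$. The letter $Y$ stands for an arbitrary matrix with $d$ rows, and $Z$ for an arbitrary matrix with $d$ columns.

A minimal MA for $p$ consists of a row $\iota$, matrices $M_x$ of size $d\times d$ and a column $\tau$, with $p(w)=\iota M_w\tau$ and $M_{x_1\cdots x_n}=M_{x_1}\cdots M_{x_n}$. We are free to change its basis. Put $\alpha_u=\iota M_u$ and $\beta_v=M_v\tau$. By minimality, both families span $\mathbb R^d$ and are absolutely summable. Each row and column of $H$ sums to at most 1, so $\sigma\le1$.

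The sample is drawn independently from a distribution $q$, possibly equal to $p$. The algorithm receives an integer $T\ge1$ and a number $\eta\ge0$ such that

$$\|q-p\|_1\le\eta,\qquad\sum_{|w|>T}(|w|+1)^2p(w)\le\eta.\tag{1}$$

Set $T'=T+2$ and $k=|\Sigma|+3$. For a batch $S$ of strings, $p_S(w)$ is the frequency of $w$ in $S$ if $|w|\le T$, and is $0$ otherwise. The Hankel matrix of $p_S$ is $H_S$.

A *left test* $g$ is a bounded map from $\Sigma^*$ to column vectors, and a *right test* $h$ is a bounded map to row vectors. Put

$$A_g=\sum_ug(u)\alpha_u,\qquad B_h=\sum_v\beta_vh(v).$$

The *moments* of the pair $(g,h)$ are

$$\begin{aligned}P&=\sum_{u,v}g(u)p(uv)h(v)=A_gB_h,&P_{\rm in}&=\sum_vp(v)h(v)=\iota B_h,\\P_x&=\sum_{u,v}g(u)p(uxv)h(v)=A_gM_xB_h,&P_{\rm out}&=\sum_ug(u)p(u)=A_g\tau.\end{aligned}$$

Replacing $p$ by $p_S$ in the sums gives the empirical moments $\tilde P=P+E$, $\tilde P_x=P_x+E_x$, and so on. Their *total error* is $\|E\|+\sum_x\|E_x\|+\|E_{\rm in}\|+\|E_{\rm out}\|$.

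**Lemma 1.** *Let $g,h$ be fixed tests whose values have norm at most 1, and let $|S|=n$. With probability at least $1-\delta$, the total error is at most*

$$\Delta(n,\delta)=2T'\left(\eta+\sqrt{k/n}\,\big(1+\sqrt{2\ln(1/\delta)}\big)\right).$$

*The same statement holds for $\|H_S-H\|+\|p_S-p\|_2$.*

*Proof.* A string $w$ contributes $k$ blocks, whose norms sum to at most $2|w|+3$. The empirical moments are therefore a mean of independent vectors of norm at most $b=2T+3$. The expected deviation of this mean is at most $b/\sqrt n$. By McDiarmid's inequality, the deviation exceeds $b(1+\sqrt{2\ln(1/\delta)})/\sqrt n$ with probability at most $\delta$. Passing to the sum of the norms of the blocks costs a factor $\sqrt k$. By (1), the bias is at most

$$b\|q-p\|_1+\sum_{|w|>T}(2|w|+3)p(w)\le(b+1)\eta.$$

For the second statement, the same argument applies with two blocks, of norms $\sqrt{|w|+1}$ and 1. □

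## 4. Principle of the algorithm

### 4.1. Estimating the target space

The first step is a PCA without centering. Suppose that $\|H_S-H\|+\|p_S-p\|_2\le\Delta\le\sigma/4$. By Weyl's inequality, exactly $d$ singular values of $H_S$ exceed $\Delta$, which identifies the rank. Let $\hat D$ be the diagonal matrix of these values, and let the columns of $\hat U$ and $\hat V$ be the corresponding singular vectors.

Let $\phi(u)$ be the transpose of row $u$ of $\hat U$, and let $\psi(v)$ be row $v$ of $\hat V$. These tests are bounded by 1. The matrix $A_\phi B_\psi=\hat U^\top H\hat V$ is within $\Delta$ of $\hat D$, so its singular values are at least $\sigma/2$. Unless otherwise stated, we use the basis in which $B_\psi=I$. Put $\hat\iota=\sum_vp_S(v)\psi(v)$ and

$$\bar\phi(u)=\begin{pmatrix}\mathbf 1_\varepsilon(u)\\\phi(u)\end{pmatrix},\qquad F=A_{\bar\phi}=\begin{pmatrix}\iota\\A_\phi\end{pmatrix},\qquad\hat F=\begin{pmatrix}\hat\iota\\\hat D\end{pmatrix},$$

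where $\mathbf 1_\varepsilon$ is the indicator of the empty string. Then

$$\|\hat F-F\|\le\Delta,\qquad\|Y\|\le\frac2\sigma\min\big(\|FY\|,\|\hat FY\|\big).\tag{2}$$

### 4.2. Building the automaton

Two tests $g,h$ with values in $\mathbb R^d$ define the usual spectral estimate

$$r(x_1\cdots x_n)=\tilde P_{\rm in}\,(\tilde P^{-1}\tilde P_{x_1})\cdots(\tilde P^{-1}\tilde P_{x_n})\,\tilde P^{-1}\tilde P_{\rm out}.\tag{3}$$

The next proposition says what we need from the tests. The constant $\Gamma$ occurs in its hypothesis but not in its conclusion.

**Proposition 1.** *Let $A=A_g$ and $B=B_h$ be invertible. Suppose that $K\ge1$ and that, for all $Y$ and $Z$,*

$$\sum_u\|\alpha_uY\|\le K\|AY\|,\quad\sum_v\|Z\beta_v\|\le K\|ZB\|,\quad\sum_{m\in\Sigma^*}\|B^{-1}M_mY\|\le\Gamma\|AY\|.$$

*If the total error is at most $\Delta_*\le1/(2\Gamma)$, then $r$ is well defined and $\|r-p\|_1\le4K^2\Delta_*$.*

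*Proof.* The hypotheses do not depend on the basis, so in this proof we take $B=I$. The term $m=\varepsilon$ gives $\|A^{-1}\|_{\rm op}\le\Gamma$. Hence $\tilde P=A+E$ is invertible.

Put $\hat\beta_\varepsilon=\tilde P^{-1}\tilde P_{\rm out}$ and $\hat\beta_{xv}=\tilde P^{-1}\tilde P_x\hat\beta_v$, and define

$$z_\varepsilon=E_{\rm out}-E\hat\beta_\varepsilon,\qquad z_{xv}=E_x\hat\beta_v-E\hat\beta_{xv}.$$

Then $\hat\beta_\varepsilon-\tau=A^{-1}z_\varepsilon$ and $\hat\beta_{xv}-M_x\hat\beta_v=A^{-1}z_{xv}$. By induction on $|w|$,

$$e_w:=\hat\beta_w-\beta_w=\sum_{w=mv}M_mA^{-1}z_v.$$

Let $\zeta_n=\sum_{|v|\le n}\|z_v\|$. The third hypothesis gives $\sum_{|w|\le n}\|e_w\|\le\Gamma\zeta_n$. Substituting $\hat\beta=\beta+e$ in the definition of $z$ and using the second hypothesis, we get $\zeta_n\le K\Delta_*+\Delta_*\Gamma\zeta_n$. Thus $\sum_v\|z_v\|\le2K\Delta_*$ and $\sum_w\|e_w\|\le K$.

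Finally,

$$r(w)-p(w)=E_{\rm in}(\beta_w+e_w)+\sum_{w=mv}\alpha_mA^{-1}z_v.$$

The first term has $\ell_1$ norm at most $2K\Delta_*$. By the first hypothesis, the second has $\ell_1$ norm at most $2K^2\Delta_*$. □

We shall construct tests with $K=O(\sqrt d)$ and $\Gamma=O(dT/\sigma)$.

### 4.3. Reweighting the tests

Let $\chi$ be one of the left tests $\bar\phi$ and $\mathbf 1_\varepsilon$, and let $t\le T$. Suppose we have estimates $\hat F_m$ of the matrices $F_m=A_\chi M_m$ for $|m|\le t$. For a positive definite $d\times d$ matrix $W$, define

$$G_W(m)=\frac{(\hat F_mW^{-1/2})^\top}{\|\hat F_mW^{-1/2}\|},\qquad g_W(w)=\sum_{w=um,\ |m|\le t}G_W(m)\chi(u),$$

with $G_W(m)=0$ when $\hat F_m=0$. The test $g_W$ is bounded by $T'$ if $\chi=\bar\phi$, and by 1 if $\chi=\mathbf 1_\varepsilon$. Moreover,

$$A_{g_W}=\sum_{|m|\le t}G_W(m)F_m.\tag{4}$$

### 4.4. The algorithm

Let $J=\lceil\log_2\log_2N\rceil$ and $Q=2(T+1)(J+1)$. We set aside $\lceil N/2\rceil$ strings for the last step, and form $Q$ batches of $n=\lfloor N/(2Q)\rfloor$ strings from the others. For a confidence parameter $\delta$, put

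$$\Delta=\Delta\big(n,\delta/(2Q)\big),\qquad\Delta_*=\Delta\big(\lceil N/2\rceil,\delta/2\big)\le\Delta.$$

**Algorithm 1.** Balance$(\chi,(\hat F_m)_{|m|\le t},W)$

1. Repeat $J$ times: compute $\tilde P$ for $(g_W,\psi)$ on a new batch, and replace $W$ by the symmetric part of $W^{1/2}\tilde P$.
2. Return $g_W$.

**Algorithm 2.** Finding a left test

1. On a new batch, compute $d,\bar\phi,\psi,\hat\iota,\hat F$ as in Section 4.1. Set $\hat M_x=0$ and $W=\hat F^\top\hat F/(3T')^2$.
2. For $t=0,\dots,T-1$:
   - set $g=$ Balance$(\bar\phi,(\hat F\hat M_m)_{|m|\le t},W)$;
   - compute $\tilde P$ and the $\tilde P_x$ for $(g,\psi)$ on a new batch;
   - set $\hat M_x=\tilde P^{-1}\tilde P_x$ and $W=\big(\hat F^\top\hat F+\sum_x\tilde P_x^\top\tilde P_x\big)/(3T')^2$.
3. Return Balance$(\mathbf 1_\varepsilon,(\hat\iota\hat M_m)_{|m|\le T},W)$.

**Algorithm 3.** Inferring the automaton

1. Run Algorithm 2 to obtain $g$.
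2. Run it on the remaining batches with all strings reversed, obtaining $g'$. Set $h(v)=g'(v^{\rm rev})^\top$.
3. Return the automaton (3) for $(g,h)$, computed on the strings set aside.

The algorithm stops with a failure if a required inverse or square root does not exist. The families $(\hat F_m)$ are never enumerated, since tests are only evaluated on prefixes and suffixes of sample strings. The cost is thus polynomial in $N$, $T$ and $|\Sigma|$, counting real arithmetic and singular value decompositions as exact.

## 5. Consistency

Each test is independent of the batch on which it is used. By Lemma 1 and a union bound, the following hold together with probability at least $1-\delta$:

- both PCA steps have error at most $\Delta$;
- every other batch has total error at most $T'\Delta$;
- the last step has total error at most $\Delta_*$.

We work on this event. Put

$$\kappa=64\sqrt d,\qquad\rho=6\kappa\sqrt k\,T',\qquad\theta=\frac1{64\rho d},\qquad\xi=\frac{4\kappa T'\Delta}{\sigma}.$$

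In Sections 5.1 and 5.2 we assume

$$4T'\xi\le\theta,\qquad N\ge8\rho\sqrt d.\tag{5}$$

In particular, $\xi\le1/(6\kappa)$ and $\Delta\le\sigma/4$.

### 5.1. Convergence of the reweighting

**Lemma 2.** *Consider a call to Balance, and let $\nu(Y)=\sum_{|m|\le t}\|F_mY\|$. Suppose that, for all $Y$:*

1. *$\sum_{|m|\le t}\|(\hat F_m-F_m)Y\|\le\theta\nu(Y)$;*
2. *the error $E$ of each computed $\tilde P$ satisfies $\|EY\|\le\theta\nu(Y)$;*
3. *the initial $W$ is positive definite and $\|Y\|_W\le\nu(Y)\le\rho\|Y\|_W$.*

*Then the returned test $g$ satisfies $\|A_gY\|\le\nu(Y)\le\kappa\|A_gY\|$.*

*Proof.* The left inequality follows from (4) and $\|G_W(m)\|\le1$.

Let $\hat\nu(Y)=\sum_m\|\hat F_mY\|$, so that $\nu/2\le\hat\nu\le2\nu$ by hypothesis 1. For positive definite $W$, omitting zero terms, put

$$\hat A=\sum_mG_W(m)\hat F_m,\qquad\Phi=\Phi(W)=W^{1/2}\hat A=\sum_m\frac{\hat F_m^\top\hat F_m}{\|\hat F_mW^{-1/2}\|}.$$

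Two applications of the Cauchy–Schwarz inequality give

$$\frac{\hat\nu(Y)^2}{\hat\nu(W^{-1/2})}\le\|Y\|_\Phi^2=\langle W^{1/2}Y,\hat AY\rangle\le\|Y\|_W\,\hat\nu(Y).\tag{6}$$

Call $W$ *$c$-balanced* if $W/c\preceq\Phi(W)\preceq cW$. By (6) and hypothesis 3, the initial matrix is $c_0$-balanced with $c_0=8\rho\sqrt d$.

Suppose that $W$ is $c$-balanced with $c\le c_0$. Then $\hat\nu(W^{-1/2})=\|W^{-1/2}\|_\Phi^2\le cd$ and $\|Y\|_W\le\sqrt c\,\|Y\|_\Phi$. Hence (6) gives

$$\|Y\|_W\,\hat\nu(Y)\le c\sqrt d\,\|Y\|_\Phi^2.\tag{7}$$

Let $X$ be either $A_{g_W}$ or its estimate $\tilde P=A_{g_W}+E$. By (4) and hypotheses 1 and 2, $\|(X-\hat A)Y\|\le4\theta\hat\nu(Y)$. Since $4\theta c_0\sqrt d=1/2$, inequality (7) yields

$$\left|\langle W^{1/2}Y,XY\rangle-\|Y\|_\Phi^2\right|\le\tfrac12\|Y\|_\Phi^2.\tag{8}$$

With $X=\tilde P$, this says that the next iterate $W'$ satisfies $\Phi(W)/2\preceq W'\preceq2\Phi(W)$. So $W'$ is positive definite and within a factor $2c$ of $W$. Every denominator in $\Phi(W')$ is then within a factor $\sqrt{2c}$ of the corresponding one in $\Phi(W)$. It follows that $W'$ is $\sqrt{8c}$-balanced.

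Each iteration thus replaces $c/8$ by its square root. As $2^J\ge\log_2c_0$, the last iterate is 16-balanced. For this iterate, (8) with $X=A_g$ and (7) give

$$\|Y\|_W\|A_gY\|\ge\tfrac12\|Y\|_\Phi^2\ge\frac{\|Y\|_W\,\hat\nu(Y)}{32\sqrt d}\ge\frac{\|Y\|_W\,\nu(Y)}{\kappa}.\qquad\square$$

### 5.2. Induction on the length

Let $\nu_t(Y)=\sum_{|m|\le t}\|FM_mY\|$. By (2), this is a norm, and every moment error $E$ in Algorithm 2 satisfies

$$\|EY\|\le T'\Delta\|Y\|\le\frac{\xi}{2\kappa}\,\nu_t(Y).\tag{9}$$

**Proposition 2.** *After $t$ passes through the loop of Algorithm 2, where $0\le t\le T$, we have for all $Y$*

$$\sum_{|m|\le t}\|(\hat F\hat M_m-FM_m)Y\|\le2\xi\,\nu_t(Y),\tag{10}$$

$$2T'\|Y\|_W\le\nu_t(Y)\le\rho\|Y\|_W.\tag{11}$$

*Proof.* For $t=0$, (2) gives $\|(\hat F-F)Y\|\le\xi\|FY\|$. Both claims follow, since $3T'\|Y\|_W=\|\hat FY\|$.

Assume the claims for some $t<T$. By (5) and (9)–(11), Lemma 2 applies to the next call. Its output $g$, with $A=A_g$, satisfies

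$$\|AY\|\le\nu_t(Y)\le\kappa\|AY\|.\tag{12}$$

By (9) and (12), $\tilde P=A+E$ is invertible. The new transition matrices solve $(A+E)\hat M_x=AM_x+E_x$, that is,

$$A(\hat M_x-M_x)=E_x-E\hat M_x.\tag{13}$$

We use the telescoping identity

$$\hat F\hat M_m-FM_m=(\hat F-F)\hat M_m+\sum_{m=uxv}FM_u(\hat M_x-M_x)\hat M_v.$$

If $|m|\le t+1$, then $|u|\le t$. For fixed $x$ and $v$, (12) and (13) give

$$\sum_{|u|\le t}\|FM_u(\hat M_x-M_x)\hat M_vY\|\le\kappa\big(\|E_x\|\,\|\hat M_vY\|+\|E\|\,\|\hat M_{xv}Y\|\big).$$

Let $e$ be the left side of (10) at level $t+1$. Summing over $x$ and $|v|\le t$, and then using (2), we obtain

$$e\le(1+\kappa T')\Delta\sum_{|m|\le t+1}\|\hat M_mY\|\le\xi\sum_{|m|\le t+1}\|\hat F\hat M_mY\|\le\xi\big(\nu_{t+1}(Y)+e\big).$$

This proves (10) at level $t+1$.

For (11), put

$$\mu=\|FY\|+\sum_x\|AM_xY\|,\qquad\tilde\mu=\|\hat FY\|+\sum_x\|\tilde P_xY\|.$$

Since $\nu_{t+1}(Y)=\|FY\|+\sum_x\nu_t(M_xY)$, (12) gives $\mu\le\nu_{t+1}(Y)\le\kappa\mu$. Next, $|\tilde\mu-\mu|\le(1+T')\Delta\|Y\|\le\mu/2$ by (2). Finally, the new $W$ satisfies $\tilde\mu/\sqrt k\le3T'\|Y\|_W\le\tilde\mu$. These three comparisons give (11). □

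**Proposition 3.** *Algorithm 2 returns a test $g$ bounded by 1 such that, for all $Y$,*

$$\sum_{u\in\Sigma^*}\|\alpha_uY\|\le2\kappa\|A_gY\|,\qquad\sum_{m\in\Sigma^*}\|M_mY\|\le\frac{6\kappa T'}{\sigma}\|A_gY\|.$$

*Proof.* We first bound the contribution of long strings. Since $B_\psi=I$,

$$FM_m=\sum_{u,v}\bar\phi(u)p(umv)\psi(v).$$

A string $w$ has at most $(|w|+1)^2$ factorizations $umv$, and $\|\bar\phi(u)\|\le2$. Using (1), (2) and $2T'\eta\le\Delta\le\sigma/4$, we get

$$\sum_{|m|>T}\|FM_mY\|\le2\eta\|Y\|\le\frac{\nu_T(Y)}{2T'}.\tag{14}$$

Let $\nu(Y)=\sum_{|m|\le T}\|\alpha_mY\|$. Note that $\alpha_m$ is the first row of $FM_m$, and that $FM_m=\sum_u\bar\phi(u)\alpha_{um}$. Together with (14), this gives

$$\nu_T(Y)\le T'\sum_{w\in\Sigma^*}\|\alpha_wY\|\le T'\nu(Y)+\tfrac12\nu_T(Y).$$

Therefore $\nu\le\nu_T\le2T'\nu$.

This comparison and (5) turn (10), (9) and (11), at level $T$, into the three hypotheses of Lemma 2 for the last call. Hence $\nu(Y)\le\kappa\|A_gY\|$. The sum in (14) is at most $\nu(Y)$, so

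$$\sum_u\|\alpha_uY\|\le2\nu(Y),\qquad\sum_m\|FM_mY\|\le3T'\nu(Y).$$

The first claim follows, and so does the second by (2). □

### 5.3. Rate of convergence

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p$ be a rational stochastic language of rank $d$, let $q,T,\eta$ satisfy (1), and let $0<\delta<1$. Suppose that*

$$N\ge\frac{C\,d^4|\Sigma|^2T^9\ln^2(3N/\delta)}{\sigma^2},\qquad\eta\le\frac{\sigma}{C\,d^2|\Sigma|^{1/2}T^4}.$$

*Then, with probability at least $1-\delta$, Algorithm 3 returns an MA with exactly $d$ states whose series $r$ satisfies*

$$\sum_{w\in\Sigma^*}|r(w)-p(w)|\le C\,dT\left(\sqrt{\frac{|\Sigma|\ln(2/\delta)}{N}}+\eta\right).$$

*The algorithm is given neither $d$ nor $\sigma$.*

*Proof.* The first condition in (5) reads $\Delta\le\sigma/(C_0d^2\sqrt k\,T'^3)$ for an absolute constant $C_0$. Our choice of batches gives

$$\Delta=O\left(T\eta+T^{3/2}\ln(3N/\delta)\sqrt{|\Sigma|/N}\right).$$

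Both conditions in (5) therefore hold when $C$ is large enough.

The reversed language has the representation $(\tau^\top,M_x^\top,\iota^\top)$ and the same parameters $d,\sigma,T,\eta$. The first inequality of Proposition 3 does not depend on the basis. Applied to both runs, it gives the first two hypotheses of Proposition 1 with $K=2\kappa$. It also shows that $A_g$ and $B_h$ are invertible.

In the basis of the first run,

$$\|Z\|=\|ZB_\psi\|\le\sum_v\|Z\beta_v\|\le2\kappa\|ZB_h\|,$$

so $\|B_h^{-1}\|_{\rm op}\le2\kappa$. The second inequality of Proposition 3 now gives the third hypothesis with $\Gamma=12\kappa^2T'/\sigma$. We have $\Gamma\Delta_*\le3\kappa\xi\le1/2$. Proposition 1 yields $\|r-p\|_1\le16\kappa^2\Delta_*=O(d\Delta_*)$. □

Rational stochastic languages have exponential tails, so $p(\Sigma^{\ge j})\le2e^{-j/\lambda}$ for some $\lambda\ge1$ and all $j$. When $q=p$, we may take $\eta=N^{-1/2}$ and $T=O(\lambda\ln(2\lambda N))$. Error $\epsilon$ is then reached with

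$$N=\tilde O\left(\frac{d^2|\Sigma|\lambda^2}{\epsilon^2}+\frac{d^4|\Sigma|^2\lambda^9}{\sigma^2}\right),$$

where $\tilde O$ hides logarithms of all the parameters. Since $\|\dot ur-\dot up\|_1\le\|r-p\|_1$, the residuals converge uniformly, as in Bailly et al. (2009), but now in $\ell_1$.

The theorem also covers the HMMs of Hsu et al. (2012). Stop the process with probability $1/(t+1)$ before each symbol. The resulting language has rank $d$, with $\lambda=t+1$ and $\sigma\ge\sigma_d(P_{2,1})/(4t+4)$, and it gives mass $\Omega(1/t)$ to $\Sigma^t$. Up to logarithms, $\mathrm{poly}(d,|\Sigma|,t)\,(\sigma_d(P_{2,1})^{-2}+\epsilon^{-2})$ sequences therefore suffice. We use sequences of length $\tilde O(t)$, where they use triples.

## 6. Lower Bounds

A two-point argument gives unconditional bounds. For signs $\omega,\omega'$, consider the languages $p_\gamma(a^\omega b^{\omega'})=(1+\gamma\omega\omega')/4$ on four letters. The rank is 3 for $\gamma=0$. For $0<\gamma<1$ it is 4, with $\sigma=\gamma/2$. For $\gamma,\gamma'\in[0,3/4]$, the $\ell_1$ distance is $|\gamma-\gamma'|$ and the KL divergence is $O((\gamma-\gamma')^2)$. By Pinsker's inequality, finding the rank needs $\Omega(\sigma^{-2})$ strings, and reaching error $\epsilon$ needs $\Omega(\epsilon^{-2})$.

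We now show that an efficient learner cannot lower the exponent of $1/\sigma$ even if it ignores the rank and aims at constant error. An example of a *noisy parity* $s\in\{0,1\}^n$ is a pair $(x,y)$, where $x$ is uniform in $\{0,1\}^n$ and $y$ is $(-1)^{\langle s,x\rangle}$ flipped with probability $1/4$. The *noisy parity assumption* states that no randomized polynomial-time algorithm recovers every $s$ from such examples with probability at least $1/2$, for all large $n$.

Call a learner *efficient* if it behaves as follows on every target of rank $d$ supported on $\Sigma^{\le T}$ with $\sigma\ge\sigma_0$. Given $d,\Sigma,T,\sigma_0$, it runs in time $\mathrm{poly}(d,|\Sigma|,T,1/\sigma_0)$. With probability at least $2/3$, it returns a function $r$, evaluable within such a time bound, with $\|r-p\|_1\le1/100$.

**Theorem 2.** *Let $c>0$ and $0<\gamma<1$. Under the noisy parity assumption:*

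*(a) no efficient learner uses at most $(d|\Sigma|T)^c\,\sigma_0^{-2+\gamma}$ strings drawn from $p$;*

*(b) no efficient learner succeeds on samples from every $q$ with $\|q-p\|_1\le\sigma_0^{1-\gamma}/(d|\Sigma|T)^c$.*

*Proof.* Automata computing noisy parities go back to Kearns et al. (1994). We add entry and exit letters at every position, which make $\sigma$ inverse polynomial while keeping the parity hidden.

*The target.* Let $L=\lceil c'\log_2n\rceil$ for a large constant $c'$, and let $R=Ln$. Extend $s$ periodically to length $R$. The letters are $0$, $1$ and $a_i^\pm,b_i^\pm$ for $0\le i\le R$. For $0\le i\le j\le R$ and $z\in\{0,1\}^{j-i}$, put

$$f_i(z)=(-1)^{\sum_ls_{i+l}z_l},\qquad c_{ij}=2^{\lfloor j/n\rfloor-\lfloor i/n\rfloor-L}\le1.$$

Let $\pi_{ij}$ be the distribution on pairs $i\le j$ proportional to $\mu_i\mu_{R-j}$, where $\mu_0=R$ and $\mu_i=1$ otherwise. Then $\pi_{0R}\ge1/4$ and $\pi_{ij}\ge1/(4R^2)$. Define

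$$p(a_i^\omega\,z\,b_j^{\omega'})=\frac{\pi_{ij}}{4\cdot2^{j-i}}\left(1+\tfrac12\omega\omega'c_{ij}f_i(z)\right),$$

and let $p$ vanish elsewhere. This is a stochastic language, with $T=R+2$ and $|\Sigma|=4R+6$.

*Rank and singular value.* Each of the two terms is a product of factors attached to the entry letter, to the successive bits and to the exit letter. Two chains of $R+1$ states, together with an initial and a final state, therefore compute $p$.

Let $w_0=a_0^+b_0^+$. Consider the submatrix of $H$ with rows $a_i^\pm,\varepsilon,w_0$ and columns $b_i^\pm,w_0,\varepsilon$. It is block diagonal. Its $2\times2$ blocks have singular values $\pi_{ii}/2$ and $2^{-L}\pi_{ii}/4$, and its two remaining entries equal $p(w_0)\ge\pi_{00}/4$. Hence

$$d=2R+4,\qquad\sigma\ge\sigma_0:=2^{-L}/(16R^2).$$

In particular, an efficient learner runs in time polynomial in $n$.

*Simulating the sample.* Obtain $q$ from $p$ by replacing $c_{ij}$ with 0 whenever $j-i<n$. For these pairs $c_{ij}\le2^{1-L}$, so $|p-q|\le2^{-L}q$ pointwise. Thus

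$$\|p-q\|_1\le2^{-L},\qquad\mathrm{KL}(p\|q)\le\chi^2(p\|q)\le4^{-L}.$$

We can sample $q$ without knowing $s$. Draw $(i,j)$ from $\pi$ and a uniform sign $\omega$. If $j-i<n$, draw $z$ and $\omega'$ uniformly. Otherwise, consider the linear map $z\mapsto x\in\{0,1\}^n$ that adds, modulo 2, the bits whose positions $i+l$ agree modulo $n$. It is onto, and $f_i(z)=(-1)^{\langle s,x\rangle}$. Take a noisy parity example $(x,y)$ and a uniform preimage $z$ of $x$. Set $\omega'=\omega y$ with probability $c_{ij}$, and draw $\omega'$ uniformly otherwise.

Take $c'$ large in terms of $c$ and $\gamma$. In case (a), the sample size $N$ satisfies $N4^{-L}\le R^{O(c+1)}2^{-\gamma L}=o(1)$. Samples from $p$ and $q$ are then at total variation distance $o(1)$. In case (b), $2^{-L}$ is within the stated tolerance for large $n$. In both cases, running the learner on $q$ gives $\|r-p\|_1\le1/100$ with probability at least $2/3-o(1)$.

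*Recovering the parity.* For $z\in\{0,1\}^R$, let $\hat f(z)$ be the sign of $r(a_0^+zb_R^+)-r(a_0^+zb_R^-)$. The same difference for $p$ has sign $f_0(z)$ and absolute value at least $2^{-R}/16$. So $\hat f$ differs from $f_0$ on at most a fraction $0.16$ of the inputs.

We finish by self-correction (Blum et al., 1993). If $z$ is uniform and $z'$ is $z$ with bit $l$ flipped, then $\hat f(z)\hat f(z')=(-1)^{s_l}$ with probability at least $0.68$. Majority votes recover $s$ in polynomial time, contradicting the assumption. □

## 7. Conclusion

The spectral algorithms of Bailly et al. (2009) and Hsu et al. (2012) build their automaton directly on the principal components, and the conditioning of the Hankel matrix multiplies the resulting error bounds. Here the principal components only start an induction. The conditioning then determines when learning begins and no longer affects the error bound. The resulting dependence $\sigma^{-2}+\epsilon^{-2}$ has optimal exponents. This holds unconditionally if the rank must be found, and under the noisy parity assumption for efficient learners in general.

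The powers of $d$, $|\Sigma|$ and $T$ in the threshold have not been optimized. They exceed those of Hsu et al. (2012), so the gain concerns small $\sigma$. As with the original algorithm, the output may take negative values, and the procedure of Denis et al. (2006) can be used to derive a stochastic language from it. Whether the same induction applies to tree languages is left open.
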